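# Second-order epidifferentiability and strong stationarity for elastoplastic torsion: bounded loads in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set $M$ of $H_0^1$-functions with $|\nabla y|\le 1$ is studied on a smooth bounded domain in $\mathbb R^n$, $n\ge2$, together with the solution map $S$ of the associated variational inequality for the Laplacian. The paper has two parts. In the first, the indicator function of $M$ is shown to be twice Mosco epidifferentiable at $y$ relative to a normal $v$ whenever $\Delta y$ and $v$ are bounded. Hence $S$ is Hadamard directionally differentiable at every bounded load, with no assumption on the multiplier or the active set. In the absence of control constraints, bounded locally optimal controls are therefore strongly stationary. The second part shows that the result is sharp on the Lebesgue scale for $n\ge3$. There is a load lying in every $L^p$, $p<\infty$, with a bounded multiplier, at which $S$ is not even weakly directionally differentiable. In particular, the bounded-multiplier hypothesis of Hintermüller and Surowiec is not sufficient when $n\geq 3$.

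**Key words.** elliptic MPEC, gradient constraints, epiderivative, strong stationarity, transport rays

**AMS subject classifications.** 49J40, 49J53, 49K20, 90C33

## 1. Introduction

Variational inequalities with a pointwise bound on the gradient describe the torsion of elastoplastic bars and are closely related to Monge's transport problem. The model case is

$$u\in-\Delta y+N_M(y),\qquad M:=\{y\in H_0^1(\Omega)\mid |\nabla y|\le1\text{ a.e.}\},\tag{1}$$

with solution map $S:u\mapsto y$. Optimizing over the load leads to the mathematical program with equilibrium constraints (MPEC)

$$\text{minimize } J(u,y)\quad\text{over }(u,y)\in L^2(\Omega)\times H_0^1(\Omega)\quad\text{s.t. } y=S(u).\tag{2}$$

Strong stationarity conditions for such problems are usually derived from a directional derivative of $S$. For obstacle constraints this goes back to Mignot [15], Haraux [12], and Mignot and Puel [16], and it rests on polyhedricity. For a general convex set, directional differentiability is equivalent to second-order epidifferentiability of the indicator function; see Do [8] and Christof and Wachsmuth [6]. Christof [5] develops this criterion and the resulting stationarity theory in a general setting. The criterion still has to be verified for $M$. For constant loads, (1) reduces to an obstacle problem [3], but this reduction is not available for general loads.

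The closest earlier work is that of Hintermüller and Surowiec [13]. Their Theorem 6.7 asserts that the indicator function $I_M$ is twice Mosco epidifferentiable at $y$ relative to $v=-\operatorname{div}(\lambda\nabla y)$ whenever the multiplier $\lambda$ is bounded, with epiderivative $\int\lambda|\nabla d|^2$ on the critical cone. (Our $\lambda$ is twice theirs.) Their differentiability and stationarity results for $M$ carry the same hypothesis, which they conjecture to hold for sufficiently smooth data.

We replace that hypothesis by one on the load, and show that the new one cannot be weakened within the $L^p$ scale when $n\ge3$.

(i) On smooth bounded domains of any dimension $n\ge2$, the epiderivative formula holds for every $u\in L^\infty(\Omega)$ (Theorem 5.3). For tracking functionals with an $L^2$ control cost and a target in $L^2\cap L^q$, $q>n/2$, it follows that every local minimizer of (2) is strongly stationary (section 6).

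(ii) For $n\ge3$, differentiability can fail for $u\in\bigcap_{p<\infty}L^p(\Omega)$, even with $\lambda\in L^\infty(\Omega)$ (Theorem 7.1). Thus Theorem 6.7 and Proposition 6.11 of [13] do not hold as stated, and (i) cannot be obtained by simply bounding the multiplier.

Our setting is narrower than that of [13] in that the gradient bound is constant, the boundary is smooth, and the operator is the Laplacian.

The main obstacle is regularity. Interior Lipschitz estimates for $\nabla y$ are classical for smooth loads [9], but for bounded loads we only have $\Delta y\in L^\infty$. We show that this already allows all transport rays of $y$, in the sense of [10], to be straightened by finitely many bi-Lipschitz charts. In these charts a comparison principle yields a substitute for polyhedricity. Recovery sequences are then obtained with the help of McShane's extension formula [14].

Section 2 fixes notation. The charts are constructed in section 3 and used in section 4 to study the multiplier and the critical cone. Section 5 contains the main theorem, section 6 the optimality conditions, and section 7 the counterexample.

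## 2. Notation and basic concepts

**Assumptions and notation.** Throughout, $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary, and $\delta:=\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)$. The norm of $H_0^1(\Omega)$ is $\|d\|:=\|\nabla d\|_{L^2}$. After extension by zero, $M$ consists of the 1-Lipschitz functions on $\mathbb R^n$ that vanish outside $\Omega$. The map $S:H^{-1}(\Omega)\to H^1_0(\Omega)$ is 1-Lipschitz. We write $q_\pm:=\max(\pm q,0)$, and $\operatorname{avg}_E$ for the mean over $E$. Constants $c,C>0$ may change from line to line.

**Variational analytic concepts.** For $y\in M$, the tangent cone $T_M(y)$ is the closure of $\mathbb R_+(M-y)$, and the normal cone is its polar $N_M(y)=[T_M(y)]^-$. Given $v\in N_M(y)$, we set

$$\mathcal K:=T_M(y)\cap\{v\}^\perp,\qquad F_t(d):=I_M(y+td)-t^{-1}\langle v,d\rangle\ge0.$$

Thus $\mathcal K$ is the critical cone and $2F_t$ is the second-order difference quotient of $I_M$. We call $I_M$ *twice Mosco epidifferentiable* at $y$ relative to $v$, with epiderivative $(I_M'')_{y,v}$, if the following holds for all $d$ and all $t_k\to0^+$:

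- $\liminf 2F_{t_k}(d_k)\ge (I_M'')_{y,v}(d)$ for every sequence $d_k\rightharpoonup d$;
- $\limsup 2F_{t_k}(d_k)\le (I_M'')_{y,v}(d)$ for some sequence $d_k\to d$.

The next estimate is of classical type [3, 4]. It is proved in the appendix.

**Lemma 2.1 (bounded loads).** *If $u\in L^\infty(\Omega)$, then $\|\Delta S(u)\|_{L^\infty}\le\|u\|_{L^\infty}+C_\Omega$.*

**Rays.** In sections 3–5 we fix $y\in M$ with $\Delta y\in L^\infty(\Omega)$. Then $y\in W^{2,p}(\Omega)$ for all $p<\infty$, so $\nabla y$ is continuous on $\overline\Omega$ and differentiable a.e. Put

$$g:=1-|\nabla y|^2,\qquad \mathcal A:=\{x\in\overline\Omega\mid g(x)=0\},\qquad \sigma(x,x'):=|x'-x|-y(x')+y(x)\ge0 .$$

For a segment $[x,x']\subset\overline\Omega$ with unit direction $e$,

$$2\sigma(x,x')=\int_{[x,x']}\big(g+|e-\nabla y|^2\big).\tag{3}$$

A *ray* is a maximal segment $[x,x']\subset\mathcal A$ with $\sigma(x,x')=0$; it may be a single point. The rays partition $\mathcal A$. A ray meets $\partial\Omega$ at most once. It does so orthogonally, and hence at an endpoint. The lengths of a ray on either side of a point depend upper semicontinuously on that point. We write $\mathcal T\subset\Omega$ for the set of relative interior points of rays of positive length.

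## 3. Straightening the rays

We begin with a mean value version of Bernstein's identity for $\Delta|\nabla y|^2$. Let $\omega_r(x)$ be the maximum of $|\nabla y(x')-\nabla y(x)|$ over $x'\in\overline\Omega$ with $|x'-x|\le r$.

**Lemma 3.1 (oscillation of the gradient).** *There are $c,C,r_0>0$ such that for each $0<r\le r_0$ there is a $Cr$-Lipschitz function $w_r\in C^1(\overline\Omega)$ with $|w_r|\le Cr^2$ and*

$$c\,\omega_r^2\le g+Cr^2-2\nabla y\cdot\nabla w_r\quad\text{on }\overline\Omega.\tag{4}$$

*Proof.* In this section only, extend $y$ across $\partial\Omega$ by $y:=-y\circ\mathsf R$. Here $\mathsf Rx=x-2\mathsf d(x)\nabla\mathsf d(x)$ and $\mathsf d$ is the signed distance to $\partial\Omega$. The extension is $W^{2,p}$ near $\overline\Omega$ for all $p<\infty$.

The matrix $D\mathsf R$ reverses $\nabla\mathsf d$ and acts as $\mathrm{Id}+O(\mathsf d)$ on its orthogonal complement. The component of $\nabla y$ in that complement is $O(|\mathsf d|^{1/2})$, because $y\in C^{1,1/2}(\overline\Omega)$ vanishes on $\partial\Omega$. Hence, outside $\Omega$,

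$$|\nabla y|^2\le1+C\mathsf d^2,\qquad|\Delta y|\le C+C|\mathsf d|\,|D^2y\circ\mathsf R| .$$

For $x\in\overline\Omega$ and $B=B_{2r}(x)$, it follows that $|\nabla y|^2\le1+Cr^2$ on $B$ and $\operatorname{avg}_B|\Delta y|^{2n}\le C$. So on $B$ we can write $y=y_1+y_2$ with $y_1$ harmonic and $|y_2|+r|\nabla y_2|\le Cr^2$.

Set $w_r(x):=\operatorname{avg}_{B_{2r}(x)}y-y(x)$. The mean value property of $y_1$ gives the stated bounds on $w_r$, as well as

$$\omega_r(x)^2\le C\operatorname{avg}_B|\nabla y-\nabla y(x)|^2+Cr^2 .$$

Now (4) follows from

$$\operatorname{avg}_B|\nabla y-\nabla y(x)|^2=\operatorname{avg}_B|\nabla y|^2-|\nabla y(x)|^2-2\nabla y(x)\cdot\nabla w_r(x).\qquad\square$$

Fix $x_0\in\mathcal A$ and rotate coordinates so that $\nabla y(x_0)=e_1$. For small $R$, let $U:=B_R(x_0)\cap\overline\Omega$ and $b:=\nabla y/|\nabla y|^2$. Then $\varepsilon_R:=\sup_U|b-e_1|\to0$ as $R\to0$.

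An *arc* of duration $\ell\ge0$ is a piecewise Lipschitz curve $\gamma:[0,\ell]\to U$ with finitely many jumps. Jumps at the initial and final time are allowed, so a single jump is an arc of duration zero. Put

$$\mathsf D(\gamma):=\int_0^\ell|\dot\gamma-b(\gamma)|+\sum|\text{jumps}|,\quad \mathsf G(\gamma):=\Big(\int_0^\ell g(\gamma)\Big)^{1/2},\quad \mathsf H(\gamma):=\int_0^\ell(b(\gamma)-e_1).$$

An arc from $x$ to $x'$ satisfies

$$|y(x')-y(x)-\ell|\le\mathsf D(\gamma).\tag{5}$$

A *chain* is a finite concatenation of arcs, each traversed forward or backward. Its values $\mathsf D$ and $\mathsf G$ are the sums over its arcs. Its value $\mathsf H$ is the signed sum, with a minus sign for backward arcs.

**Lemma 3.2 (closed chains).** *Let $\varepsilon>0$. If $R$ is small enough, then $|\mathsf H|\le\varepsilon(\mathsf D+\mathsf G)$ for every closed chain.*

*Proof.* All constants below are independent of $R$.

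*Step 1.* Let $\gamma_1,\gamma_2$ be arcs of the same duration $\ell\le8R$ with a common initial point or a common final point. We claim that

$$\int_0^\ell|b(\gamma_1)-b(\gamma_2)|\le C\sqrt\ell\,\big(\mathsf D(\gamma_1)+\mathsf D(\gamma_2)+\mathsf G(\gamma_1)\big).\tag{6}$$

Let $\kappa>0$ be any upper bound for the bracket, and put $r=2\kappa$. If $r>r_0$, the left side is trivially at most $C\sqrt\ell\,\kappa$. Otherwise, divide the right side of (4) by $|\nabla y|^2\in[\frac12,1]$ and integrate along $\gamma_1$. Since

$$\Big|\int_0^\ell(b\cdot\nabla w_r)(\gamma_1)\Big|\le2\max|w_r|+Cr\,\mathsf D(\gamma_1)\le Cr^2,$$

we obtain $\int_0^\ell\omega_r(\gamma_1)^2\le Cr^2$.

Let $I(\tau)$ be the integral of $|b(\gamma_1)-b(\gamma_2)|$ between the common end and the time $\tau$. Then $|\gamma_1-\gamma_2|\le\kappa+I$. As long as $I\le\kappa$, we therefore have $I\le2\int\omega_r(\gamma_1)\le C\sqrt\ell\,\kappa$. For small $R$ this is less than $\kappa$, so (6) follows by continuity of $I$.

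*Step 2.* By (5), the signed sum of the durations in a closed chain has modulus at most $\mathsf D$. Replacing a terminal portion of an arc, of duration $\tau$, by a jump increases $\mathsf D$ by at most $2\tau$. It does not increase $\mathsf G$, and it changes $\mathsf H$ by at most $\varepsilon_R\tau$.

By such replacements we can make all durations multiples of $2^{-N}8R$ and their signed sum zero. The total duration removed is at most $\mathsf D+o(1)$ as $N\to\infty$. It therefore suffices to prove

$$|\mathsf H|\le C(\sqrt R+\varepsilon_R)(\mathsf D+\mathsf G)\tag{7}$$

for a chain with these two properties. Call its arcs *original*, and let $\mathsf G_0$ be its value of $\mathsf G$.

*Step 3.* Cut the chain into consecutive arcs of duration $\ell=2^{-N}8R$. Their number is even, because the signed durations sum to zero. Group them into consecutive pairs.

A pair with equal orientations is merged into one arc of duration $2\ell$. A pair with opposite orientations, which we call a *turn*, is replaced by a jump between its two free ends. This jump is attached to an adjacent remaining arc; if none remains, the process ends with $\mathsf H=0$. For a turn $(\gamma_1,\gamma_2)$, both the change of $\mathsf H$ and the increase of $\mathsf D$ are bounded by the left side of (6). Repeat the procedure with $2\ell$ in place of $\ell$, until $\ell=8R$.

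At every stage, the surviving part of an original arc is a consecutive portion of the chain with a single orientation. It cannot contain a turn, so it overlaps at most two turns in each round. Hence in each round the values $\mathsf G(\gamma_1)$ of all turns sum to at most $2\mathsf G_0$. By (6), one round multiplies $\mathsf D+2\mathsf G_0$ by at most $1+C\sqrt\ell$ and changes $\mathsf H$ by at most $C\sqrt\ell(\mathsf D+2\mathsf G_0)$. The values of $\sqrt\ell$ sum to at most $C\sqrt R$.

Finally, an arc of duration $8R$ has $\mathsf D\ge6R$ by (5), and so it satisfies $|\mathsf H|\le2\varepsilon_R\mathsf D$. This proves (7). $\square$

**Definition 3.3 (flow boxes).** Let $Q=(s_-,s_+)\times B$, with $B\subset\mathbb R^{n-1}$ an open ball. A *flow box* is a bi-Lipschitz map $\Psi$ of $\overline Q$ onto a set $V\subset\overline\Omega$, with $\Psi(Q)\subset\Omega$, whose inverse has the form $\Phi=(y,\xi)$ and which has the following properties.

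- **(B0)** Each end face of $Q$ is mapped either into $\partial\Omega$ or into $\Omega\setminus\mathcal A$. In the second case the face is called *free*, and at least one face is free. The set $V^\circ$ obtained from $V$ by removing the images of the lateral and free faces is relatively open in $\overline\Omega$.
- **(B1)** $|\xi(x')-\xi(x)|\le C\sqrt{\sigma(x,x')}$ whenever $[x,x']\subset V$.
- **(B2)** For every Lipschitz curve $\gamma$ in $V$, at a.e. time at which $\gamma\in\mathcal A$, and for all $\theta\ge0$,
$$c|\dot\gamma-\theta\nabla y(\gamma)|\le|(\Phi\circ\gamma)'-\theta e_1|\le C|\dot\gamma-\theta\nabla y(\gamma)|.$$

We call the curves $\Psi(\cdot,\xi)$ *lines*. By (B2), $\partial_s\Psi=\nabla y\circ\Psi$ a.e. on $\Psi^{-1}(\mathcal A)$. By (B0)–(B2), the rays that meet $V^\circ$ are exactly the connected components of $\mathcal A$ on the lines with $\xi\in B$. For each box we fix an open interval $I_0$, adjacent to a free face, such that $g\circ\Psi\ge c>0$ on $I_0\times B$.

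**Proposition 3.4 (an invariant partition of unity).** *There are finitely many flow boxes $V_j$, $j\ge1$, and a Lipschitz partition of unity $\chi_0,\chi_1,\dots$ on $\overline\Omega$ with $\chi_0=0$ near $\mathcal A$ and $\operatorname{supp}\chi_j\subset V_j^\circ$. Moreover, each function $r=\pm\chi_j$ satisfies*

$$(r\circ\gamma)'\le C|\dot\gamma-\theta\nabla y(\gamma)|\quad\text{for all }\theta\ge0,\text{ a.e. on }\{\gamma\in\mathcal A\},\tag{8}$$

*for every Lipschitz curve $\gamma$ in $\overline\Omega$. In particular, $\chi_j$ is constant on rays and $\nabla y\cdot\nabla\chi_j=0$ a.e. on $\mathcal A$.*

*Proof. Local charts.* We use the familiar construction of a potential on a graph without negative cycles. Take $\varepsilon$ small and $R$ as in Lemma 3.2. For $i\ge2$ and $x\in U$, let $\zeta_i(x)$ be the infimum of $\mathsf H_i+\varepsilon(\mathsf D+\mathsf G)$ over all chains from $x_0$ to $x$. Closing such a chain by a jump shows that $\zeta_i(x)$ is finite.

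Put $\xi_i:=x_i-\zeta_i$. Appending an arc $\gamma$ from $x$ to $x'$, in either orientation, gives

$$\Big|\xi_i(x')-\xi_i(x)-\Big(x'-x-\int b(\gamma)\Big)_i\Big|\le\varepsilon\big(\mathsf D(\gamma)+\mathsf G(\gamma)\big).\tag{9}$$

Applied to jumps, (9) shows that $\zeta_i$ is $\varepsilon$-Lipschitz. Extend it to $B_R(x_0)$ with the same constant. Then $(y,\xi)$ differs from the identity by a map with small Lipschitz constant, so it is bi-Lipschitz onto an open set.

By (3), a segment in $U$ parametrized by arclength has $\mathsf D+\mathsf G\le C\sqrt\sigma$. Thus (9) gives (B1) in $U$.

To prove (B2) in $U$, let $\tau$ be a Lebesgue point of $\dot\gamma$, a point of differentiability of $\xi\circ\gamma$, and a density point of $\gamma^{-1}(\mathcal A)$. Let $\theta>0$ and $p:=\dot\gamma(\tau)-\theta\nabla y(\gamma(\tau))$. Reparametrize $\gamma|_{[\tau,\tau+h]}$ linearly so that its duration is $\theta h$. Then replace finitely many of its excursions from $\mathcal A$ by jumps, so that $\mathsf G\le h^2$. The excursions have total duration $o(h)$. Hence the resulting arc satisfies

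$$\mathsf D=h|p|+o(h),\qquad x'-x-\int b=hp+o(h).$$

By (9), $|(\xi_i\circ\gamma)'(\tau)-p_i|\le\varepsilon|p|$. Also, $(y\circ\gamma)'(\tau)-\theta=\nabla y\cdot p$. For small $\varepsilon$ and $R$ this proves (B2); the case $\theta=0$ follows by continuity.

*Charts along a ray.* Divide a ray $\Sigma$ into finitely many consecutive pieces, each lying in the ball of a local chart $(y,\xi^k)$. By (B1), $\xi^k$ is constant on the $k$th piece, say zero. On the level set of $y$ separating two consecutive pieces, the coordinates $\xi^k$ and $\xi^{k+1}$ are related near $0$ by a bi-Lipschitz map. Composing these maps gives a bi-Lipschitz chart $(y,\xi)$ from a neighborhood of $\Sigma$ onto a thin cylinder. On the $k$th slab of levels, $\xi$ is a bi-Lipschitz function of $\xi^k$.

Property (B2) carries over to this chart. So does (B1), because a segment can be cut into a bounded number of segments, each with both endpoints in one closed slab, and $\sigma$ is additive along segments.

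If $\Sigma$ meets $\partial\Omega$, then $\Omega$ is given by $\pm y>0$ near that point, and we cut the cylinder at $s=0$. Beyond any other end of $\Sigma$, the line $\xi=0$ contains points of $\Omega\setminus\mathcal A$ arbitrarily close to $\Sigma$. Otherwise (B2) would show that $\Sigma$ is not maximal. We cut the cylinder at such a point and shrink $B$. This gives a flow box with $\Sigma\subset V^\circ$.

*The partition.* In this box take a product of nonnegative smooth cutoffs in $s$ and in $\xi$. Choose it to be supported in $V^\circ$ and positive on $\Sigma$, with the first factor equal to one near $\mathcal A\cap V$. By (B2), it satisfies (8) with both signs. Finitely many such functions have a positive sum on the compact set $\mathcal A$. Add a nonnegative Lipschitz function that vanishes near $\mathcal A$ and makes the sum positive on $\overline\Omega$, and divide by the sum. $\square$

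## 4. The multiplier and the critical cone

The following directions play the role that the radial cone plays in the polyhedric theory.

**Definition 4.1 (tame directions).** We call $d\in H_0^1(\Omega)$ *tame* if there are a representative of $d$ and a square integrable $h:\Omega\to[0,\infty]$ such that, for all $x,x'\in\{h<\infty\}$,

$$d(x')-d(x)\le(h(x)+h(x'))\sqrt{\sigma(x,x')},\qquad\pm d(x)\le h(x)\sqrt{\delta(x)\mp y(x)}.\tag{10}$$

The tame directions form a convex cone, and $h$ may always be enlarged.

We will use the pointwise description of Sobolev functions [11]. If $f$ is an $H^1$-function on a bounded Lipschitz domain, there is $h_0\in L^2$ such that, wherever $h_0$ is finite,

$$|f(p)-f(p')|\le|p-p'|\,(h_0(p)+h_0(p')).\tag{11}$$

On a cylinder $Q$, let $h_1\in L^2(Q)$ be the uncentered maximal function of $h_0$ in the variable $s$. For every interval $I$ whose closure contains $s$ and $s'$, we then have

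$$\operatorname{avg}_I|f(\cdot,\xi')-f(\cdot,\xi)|\le|\xi'-\xi|\,\big(h_1(s,\xi)+h_1(s',\xi')\big).\tag{12}$$

For a flow box, put

$$N_k:=\{g\circ\Psi<1/k\},\qquad\mathcal C_k:=\{f\in H_0^1(Q)\mid\partial_sf\le0\text{ a.e. on }N_k\}.$$

**Lemma 4.2 (examples of tame directions).** *If $f\in\mathcal C_k$ vanishes near the lateral face, then $d=f\circ\Phi$, extended by zero, is tame. So is every $d\in H^1_0(\Omega)$ that vanishes near $\mathcal A$.*

*Proof.* Choose $f$ absolutely continuous on a.e. line and zero at both ends of such a line. Put $h=\infty$ on the remaining lines.

Call a segment $[x,x']\subset\overline\Omega$ *steep* if $\sigma(x,x')<\kappa|x'-x|^2$. By (3) and the uniform continuity of $\nabla y$, the maximum of $g+|e-\nabla y|$ on steep segments tends to zero uniformly as $\kappa\to0$. Fix $\kappa$ small, and consider a steep segment with an endpoint in $\operatorname{supp}d$. If $d$ vanishes near $\mathcal A$, there is no such segment.

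The segment cannot meet a free face, because $g$ is small on it. By (B1), it cannot reach the lateral face. So it lies in $V^\circ$, and $y$ increases along it. By (B1) again, the lines through $x$ and $x'$ lie in $N_k$ between the levels $y(x)$ and $y(x')$. Thus $f$ is nonincreasing on these two portions. With $I=(y(x),y(x'))$ we get

$$d(x')-d(x)\le\operatorname{avg}_I\big(f(\cdot,\xi(x'))-f(\cdot,\xi(x))\big).$$

By (12) and (B1), the first inequality in (10) holds for steep segments. For the other segments in $\overline\Omega$ it follows from (11).

Next, let $x$ be a boundary point nearest to $x'$, so that $\sigma(x,x')=\delta(x')-y(x')$. If $[x,x']$ is steep and $x'\in\operatorname{supp}d$, then $x$ lies on the face $s=s_-$, and the monotonicity above gives $d(x')\le0$. If the segment is not steep, it suffices to take $h\ge\kappa^{-1/2}|d|/\delta$, which is in $L^2$ by Hardy's inequality. The reversed segment gives the other sign.

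Finally, if $[x,x']$ leaves $\overline\Omega$, then $\sigma(x,x')\ge(\delta-y)(x')+(\delta+y)(x)$. In this case the first inequality in (10) follows from the second. $\square$

**Lemma 4.3 (feasible perturbations).** *Let $d$ be tame. Let $a\in L^1(\Omega)$ be finite on $\{h<\infty\}$, with $a\ge h^2/2-c_0$ for some $c_0\geq0$. Put*

$$\tilde\psi_t(x'):=\sup_{h(x)<\infty}\Big\{\frac{d(x')-d(x)}t-\frac{\sigma(x,x')}{t^2}-a(x)\Big\},\tag{13}$$

*and let $\psi_t$ be the pointwise projection of $\tilde\psi_t$ onto $[t^{-2}(y+td-\delta),\,t^{-2}(y+td+\delta)]$. Then*

$$y+td-t^2\psi_t\in M\quad\text{and}\quad|\psi_t|\le|a|+h^2+c_0 .$$

*Proof.* By (10), the first two terms in (13) sum to at most $(h(x)^2+h(x')^2)/2$. Hence $-a\le\tilde\psi_t\le h^2/2+c_0$. The function

$$y+td-t^2\tilde\psi_t=\inf_x\{y(x)+td(x)+t^2a(x)+|x-\cdot|\}$$

is 1-Lipschitz, and $y+td-t^2\psi_t$ is its truncation between $-\delta$ and $\delta$. By (10), the lower end of the projection interval is at most $h^2/4$ and the upper end is at least $-h^2/4$. This gives the bound. $\square$

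From here to the end of section 5, let $v\in N_M(y)\cap L^\infty(\Omega)$. Bounded multipliers are known in related settings [2, 7, 10]. We give a proof because we need the formula (14).

**Proposition 4.4 (the multiplier).** *There is a unique $\lambda\in L^\infty(\Omega)$ with $\lambda\ge0$, $\lambda g=0$, and $v=-\operatorname{div}(\lambda\nabla y)$. In each flow box, with $\rho:=|\det D\Psi|$ and $s_0\in I_0$,*

$$(\lambda\circ\Psi)\rho=m,\qquad m(s,\xi):=-\int_{s_0}^s\big((v\circ\Psi)\rho\big)(\tau,\xi)\,d\tau .\tag{14}$$

*Both $\lambda$ and $v$ vanish a.e. outside $\mathcal T$.*

*Proof.* Lemma 4.3 with $a=h^2$ shows that $\langle v,d\rangle\le0$ for every tame $d$. In particular, $v=0$ a.e. off $\mathcal A$, and so $m=0$ on $I_0\times B$.

Let $\varphi\in C_c^\infty(Q)$ be either nonpositive or supported off $\Psi^{-1}(\mathcal A)$. Let $\eta(s)$ be smooth and rise from $0$ to $1$ within $I_0$. Then

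$$f:=\int_{s_-}^s\varphi-\eta(s)\int_{s_-}^{s_+}\varphi$$

lies in some $\mathcal C_k$. By Lemma 4.2,

$$0\ge\langle v,f\circ\Phi\rangle=\int_Qm\,\partial_sf=\int_Qm\varphi.$$

Hence $m\ge0$, and $m=0$ off $\Psi^{-1}(\mathcal A)$. Since $\partial_s\Psi=\nabla y\circ\Psi$ a.e. on that set, (14) defines a bounded multiplier $\lambda_j$ in the box $V_j$. Then $\lambda:=\sum_{j\ge1}\chi_j\lambda_j$ is a multiplier on $\Omega$, because $\nabla y\cdot\nabla\chi_j=0$ a.e. on $\mathcal A$.

Conversely, any bounded multiplier satisfies $\partial_s((\lambda\circ\Psi)\rho)=-(v\circ\Psi)\rho$ and vanishes on $\Psi(I_0\times B)$. This gives (14) and uniqueness.

On a.e. line, $\{m>0\}$ is an open subset of the active set, so it is mapped into $\mathcal T$. Moreover, $\partial_sm=0$ a.e. on $\{m=0\}$. This proves the last assertion. $\square$

The next two lemmas lead to the density of tame directions in $\mathcal K$.

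**Lemma 4.5 (localized tangent directions).** *If $d\in T_M(y)$, then in the box $V_j$ the function $(\chi_jd)\circ\Psi$ belongs to the closure of $\bigcup_k\mathcal C_k$ in $H_0^1(Q)$.*

*Proof.* It suffices to treat $d=z-y$ with $z\in M$. Where $\gamma\in\mathcal A$, we have

$$(d\circ\gamma)'\le|\dot\gamma|-\nabla y\cdot\dot\gamma\le2|\dot\gamma-\theta\nabla y| .$$

So $\chi_jd$ satisfies (8). The Lipschitz function $f:=(\chi_jd)\circ\Psi$ vanishes on $\partial Q$. By (B2), there is $L$ such that

$$f(\gamma(1))\le f(\gamma(0))+L\int_0^1|\dot\gamma-\theta e_1|\tag{15}$$

for every Lipschitz $\gamma:[0,1]\to\overline Q$ and every bounded measurable $\theta\ge0$ that vanishes where $\Psi(\gamma)\notin\mathcal A$.

Let $f_k(p)$ be the infimum of the right side of (15) over all pairs $(\gamma,\theta)$ with $\gamma(1)=p$, where now $\theta$ need only vanish where $\gamma\notin N_k$. Then $f_k\le f$, $f_k$ is $L$-Lipschitz, and $\partial_sf_k\le0$ on $N_k$.

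For fixed $p$, almost minimizing pairs have $\int(|\dot\gamma_k|+\theta_k)\le C$. After reparametrization, $|\dot\gamma_k|+\theta_k\le C$. Along a subsequence, $\gamma_k\to\gamma$ uniformly and $\theta_k\to\theta$ weakly\*, and $\theta$ vanishes where $\Psi(\gamma)\notin\mathcal A$. Lower semicontinuity and (15) give $f_k(p)\to f(p)$. Hence $\kappa_k:=\max|f_k-f|\to0$.

The functions $\operatorname{sign}(f_k)(|f_k|-\kappa_k)_+$ lie in $\mathcal C_k$ and converge weakly to $f$. Since $\bigcup_k\mathcal C_k$ is convex, the claim follows. $\square$

**Lemma 4.6 (a polyhedricity property).** *Let $E\subset\Psi^{-1}(\mathcal A)$ be measurable. Suppose that $f$ lies in the closure of $\bigcup_k\mathcal C_k$ and that $\partial_sf=0$ a.e. on $E$. Then there are $f_k\in\mathcal C_k$ with $\partial_sf_k=0$ a.e. on $E$ and $f_k\rightharpoonup f$ in $H^1_0(Q)$.*

*Proof.* Let $\mathcal W$ be the space of $\phi\in H^2(Q)$ with $\phi=0$ on the lateral face and $\partial_s\phi=0$ on the end faces. Separation of variables shows that $-\Delta:\mathcal W\to L^2(Q)$ is an isomorphism. It also shows that, for $\phi\in\mathcal W$, we have $\partial_s\phi\in H_0^1(Q)$ and $\int\Delta\phi\,\partial_s^2\phi=\int|\nabla\partial_s\phi|^2$. We need two further facts.

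(a) *If $\phi\in\mathcal W$ and $-\Delta\phi-\beta\,\partial_s^2\phi=G\ge0$ with $0\le\beta\in L^\infty(Q)$, then $\phi\ge0$.*

Testing with $\partial_s^2\phi$ gives $\|\partial_s^2\phi\|_{L^2}\le\|G\|_{L^2}$, whatever the sign of $G$. So solutions are unique, and $\|\Delta\phi\|_{L^2}\le(1+\|\beta\|_{L^\infty})\|G\|_{L^2}$. Approximate $\beta$ boundedly a.e., and $G$ in $L^2$, by nonnegative test functions. After even reflection in $s$, the approximate problems are smooth Dirichlet problems on the product of a circle with $B$. Their solutions are nonnegative by the classical maximum principle. They converge weakly to $\phi$ by the estimate and uniqueness.

(b) *If $\phi\in\mathcal W$ is harmonic in $I_0\times B$, then $\|\phi\|_{L^2}\le C\|\partial_s\phi\|_{H^1}$.*

Indeed, $\bar\phi:=\operatorname{avg}_{I_0}\phi\in H_0^1(B)$ solves $-\Delta_\xi\bar\phi=\operatorname{avg}_{I_0}\partial_s^2\phi$, and $\phi-\bar\phi$ is controlled by $\partial_s\phi$.

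Now take $k$ so large that $N_k$ misses $I_0\times B$. For $i,l\ge0$, let $f_{ikl}$ minimize

$$\int_Q|\nabla(z-f)|^2+l\int_{N_k}(\partial_sz)_+^2+i\int_E(\partial_sz)_-^2$$

over $z\in H_0^1(Q)$. Put $\mu_{ikl}(q):=l1_{N_k}q_+-i1_Eq_-$, and let $\phi_{ikl}\in\mathcal W$ solve $-\Delta\phi_{ikl}=\mu_{ikl}(\partial_sf_{ikl})$. The Euler equation gives $\partial_s\phi_{ikl}=f_{ikl}-f$. Hence

$$-\Delta\phi_{ikl}=\mu_{ikl}(\partial_sf+\partial_s^2\phi_{ikl}).$$

The function $\mu_{ikl}(q)$ is Lipschitz and nondecreasing in $q$, and it is nonincreasing in both $i$ and $k$. Subtracting two such equations and using (a), we find that $\phi_{ikl}$ is nonincreasing in $i$ and in $k$.

As $l\to\infty$, $f_{ikl}$ converges strongly to the minimizer $f_{ik}$ of the first and third terms over $\mathcal C_k$. By (b), $\phi_{ikl}$ converges in $L^2$ to some $\phi_{ik}$. For fixed $i$, the assumptions on $f$ imply that the minimal value tends to zero as $k\to\infty$. So $f_{ik}\to f$ and $\phi_{ik}\to0$. Monotonicity now gives

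$$0\le\phi_{ik}\le\phi_{0k}.$$

As $i\to\infty$, $f_{ik}$ converges to the projection $f_k$ of $f$ onto the cone $\{z\in\mathcal C_k\mid\partial_sz=0\text{ a.e. on }E\}$. These projections are bounded in $H_0^1(Q)$. Moreover, $f_k-f=\partial_s\phi_k$ with $0\le\phi_k\le\phi_{0k}$, and $\phi_{0k}\to0$ in $L^2$. Hence $f_k\rightharpoonup f$. $\square$

**Proposition 4.7 (density of tame directions).** *Every $d\in\mathcal K$ is a strong limit of tame directions orthogonal to $v$.*

*Proof.* Since $d\in T_M(y)$, we have $\nabla y\cdot\nabla d\le0$ a.e. on $\mathcal A$. Since $\langle v,d\rangle=0$, equality holds a.e. on $\{\lambda>0\}$.

Write $d=\sum\chi_jd$. The term $\chi_0d$ is tame and orthogonal to $v$. For $j\ge1$, apply Lemmas 4.5 and 4.6 to $(\chi_jd)\circ\Psi$ with $E=\{\lambda\circ\Psi>0\}$. Multiply the approximants by a nonnegative cutoff in $C_c^\infty(B)$ that equals one on $\xi(\operatorname{supp}\chi_j)$. By Lemma 4.2, this gives tame directions that converge weakly to $\chi_jd$. They are orthogonal to $v$, because their derivative along $\nabla y$ vanishes on $\{\lambda>0\}$. Mazur's lemma completes the proof. $\square$

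## 5. Generalized differentiation of $I_M$ and $S$

Put $\mathcal E(d):=\int_\Omega\lambda|\nabla d|^2$. For tame $d$ we define a corrector on $\mathcal T$ by

$$\psi(x):=\frac12\int_{x_*}^x|\nabla d|^2 .$$

The integral is taken along the ray through $x$ and is oriented by increasing $y$. The base point $x_*$ is the endpoint on $\partial\Omega$ if there is one, and the lower endpoint otherwise. Fubini's theorem in the flow boxes gives $\psi\in L^1(\mathcal T)$.

On a.e. line, the function $m$ in (14) vanishes at every endpoint of a ray that lies in $\Omega$, since such a point is a limit of inactive points of the line. At endpoints on $\partial\Omega$, $\psi$ vanishes. Integrating by parts on each ray, multiplying by $\chi_j$, and summing gives

$$\int_{\mathcal T}v\psi=\tfrac12\mathcal E(d).\tag{16}$$

**Lemma 5.1 (second-order correction).** *Let $d$ be tame and $\varepsilon>0$. There are functions $\psi_t$, dominated by one integrable function, such that $y+td-t^2\psi_t\in M$ and*

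$$\limsup_{t\to0^+}\int_{\mathcal T}|\psi_t-\psi|\le\varepsilon .$$

*Proof.* Enlarge $h$ so that it also dominates the functions in (11) and (12) for $d$ in all the boxes $V_j$. Taking $N$ large and using Lusin's theorem, choose a compact set $K\subset\mathcal T\cap\{h\le N,\ |\psi|\le N^2\}$ such that

- $\int_{\mathcal T\setminus K}(2h^2+|\psi|+4N^2)\le\varepsilon$;
- $d$, $\psi$, and the endpoints of the ray through a point are continuous on $K$;
- $h$ is finite a.e. on every ray that meets $K$.

Apply Lemma 4.3 with $a=-\psi$ on $K$, $a=h^2+2N^2$ elsewhere, and $c_0=2N^2$. By dominated convergence, it suffices to prove $\psi_t\to\psi$ a.e. on $K$.

Where $y=\delta$ we have $d\le0\le\psi$, and where $y=-\delta$ we have $\psi\le0\le d$. So the projection in Lemma 4.3 does not affect this limit, and we only need to show $\tilde\psi_t(x')\to\psi(x')$ for a.e. $x'\in K$. The choice $x=x'$ in (13) gives $\tilde\psi_t(x')\ge\psi(x')$. Points $x\notin K$ contribute at most $-N^2\le\psi(x')$. It remains to prove that

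$$\limsup_k\Gamma_k\le\psi(x')-\psi(x),\qquad\Gamma_k:=\frac{d(x')-d(x_k)}{t_k}-\frac{\sigma(x_k,x')}{t_k^2},\tag{17}$$

whenever $t_k\to0^+$ and $K\ni x_k\to x$.

*Choice of $x'$.* Fix a box with $x'\in V^\circ$. For an interval $I$ with rational endpoints, put $f_I(\xi):=\operatorname{avg}_Id(\Psi(\cdot,\xi))$. This function belongs to $H^1(B)$, and by (12) it is Lipschitz on $\xi(K\cap V^\circ)$. Also, $\nabla d=\nabla(f_I\circ\xi)$ a.e. on $\{d=f_I\circ\xi\}$. By the theorems of Rademacher and Fubini, a.e. $x'\in K\cap V^\circ$ has the following properties, where $\xi':=\xi(x')$.

1. The point $x'$ is a density point of $K$. The maps $\xi$ and $\nabla y$ are differentiable at $x'$, and $X:=D^2y(x')$ is symmetric.
2. Each $f_I$, restricted to $\xi(K\cap V^\circ)$, is differentiable at $\xi'$ with derivative $\nabla f_I(\xi')$.
3. At a.e. point of the ray through $x'$, the map $\xi$ is differentiable, and $\nabla d=D\xi^\top\nabla f_I(\xi')$ if $d=f_I(\xi')$ there.

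*Expansion of $\sigma$.* We may assume that $\Gamma_k$ is bounded below. Then (10) gives $\sigma_k:=\sigma(x_k,x')=O(t_k^2)$. Hence $x=x'-\ell\nabla y(x')$ for some $\ell\ge0$, and $x$ lies on the ray through $x'$.

For large $k$, continuity of the endpoints shows that the ray through $x_k$ contains a point $x_k'$ with $y(x_k')=y(x')$. Put $p_k:=x'-x_k'\to0$ and $\ell_k:=y(x')-y(x_k)\to\ell$. Then

$$x'-x_k=p_k+\ell_k\nabla y(x_k'),\qquad0=y(x')-y(x_k')=\nabla y(x_k')\cdot p_k+\tfrac12p_k\cdot Xp_k+o(|p_k|^2).$$

Consequently,

$$\sigma_k\,(|x'-x_k|+\ell_k)=|x'-x_k|^2-\ell_k^2=p_k\cdot(\mathrm{Id}-\ell X)p_k+o(|p_k|^2).\tag{18}$$

*The case $\ell=0$.* By (18), $p_k=o(t_k)$. By (10), $d$ is nonincreasing along rays at points where $h$ is finite. If $\ell_k>0$, then (12) on the interval $(y(x_k),y(x'))$ therefore gives

$$d(x')-d(x_k)\le2N|\xi'-\xi(x_k')|=o(t_k).$$

If $\ell_k\le0$, then $|x'-x_k|\le\sigma_k$, and (11) gives $d(x')-d(x_k)=O(t_k^2)$. In both cases (17) follows.

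*The case $\ell>0$.* We have $d(x')\le d(x)$, and strict inequality would force $\Gamma_k\to-\infty$. So $d=d(x')$ a.e. on $[x,x']$.

The ray extends beyond $x$ to a point $z=x'-\ell'\nabla y(x')$ with $\ell'>\ell$. The function $y(z)+|\cdot-z|$ touches $y$ from above at $x'$, so $X\le\mathrm{Id}/\ell'$. Thus $\mathrm{Id}-\tau X$ is positive definite for $0\le\tau\le\ell$, and $p_k=O(t_k)$ by (18).

Choose a rational interval $I\Subset(y(x),y(x'))$ and put $q:=D\xi(x')^\top\nabla f_I(\xi')$. Monotonicity along rays gives

$$d(x')-d(x_k)\le f_I(\xi')-f_I(\xi(x_k'))=q\cdot p_k+o(t_k).$$

Together with (18), this yields

$$\limsup_k\Gamma_k\le\max_p\Big\{q\cdot p-\frac{p\cdot(\mathrm{Id}-\ell X)p}{2\ell}\Big\}=\frac\ell2\,q\cdot(\mathrm{Id}-\ell X)^{-1}q=\frac12\int_0^\ell|(\mathrm{Id}-\tau X)^{-1}q|^2d\tau .$$

For $z\in K$ near $x'$ and $0<\tau<\ell$, we have $\xi(z-\tau\nabla y(z))=\xi(z)$. Differentiating this identity at the density point $x'$ and using property 3, we obtain

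$$(\mathrm{Id}-\tau X)\nabla d(x'-\tau\nabla y(x'))=q\quad\text{for a.e. }\tau\in(0,\ell).$$

The last integral therefore equals $\psi(x')-\psi(x)$, which proves (17). $\square$

Lemma 5.1 gives no convergence outside $\mathcal T$. The next lemma compensates for this. Put $u:=-\Delta y+v$, fix $w\in L^\infty(\Omega)$, and let

$$y_t:=S(u+tw),\qquad v_t:=u+tw+\Delta y_t\in N_M(y_t),\qquad d_t:=(y_t-y)/t.$$

The $d_t$ are bounded in $H_0^1(\Omega)$. By Lemma 2.1, $y_t\to y$ in $C^1(\overline\Omega)$ and $v_t\to v$ weakly\* in $L^\infty(\Omega)$ as $t\to0^+$.

**Lemma 5.2 (no oscillation off the rays).** *It holds that $v_t\to0$ in $L^2(\Omega\setminus\mathcal T)$.*

*Proof.* On compact subsets of $\Omega\setminus\mathcal A$, $v_t$ vanishes for small $t$. The endpoints of rays of positive length form a null set, since each line contains only countably many. It therefore suffices to consider a compact set $Z\subset\Omega$ of one-point rays.

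Put $P(x):=(x-y(x)\nabla y(x),\nabla y(x))$, and define $P_t$ in the same way from $y_t$. If $P(x)=P(z)$ with $z\in Z$, then $|x-z|=|y(x)-y(z)|$, and so $x=z$. Thus $P^{-1}(P(Z))=Z$.

Let $G:\mathbb R^{2n}\to[0,1]$ be smooth, equal to one near $P(Z)$, and supported in a small neighborhood of $P(Z)$. For small $t$, the function $\varphi_t:=G(P_t)$ has compact support in $\Omega$ and equals one on $Z$. On the active set of $y_t$ we have $D^2y_t\nabla y_t=0$ a.e., and hence $\nabla y_t\cdot\nabla\varphi_t=0$ a.e. there.

Let $\lambda_t$ be the multiplier of $(y_t,v_t)$ from Proposition 4.4, and put $z_r:=\operatorname{avg}_{B_r(\cdot)}y_t-y_t$. Then

$$\int v_t\varphi_tz_r=\int\lambda_t\varphi_t\nabla y_t\cdot\nabla z_r\le0 .$$

Dividing by $r^2$ and letting $r\to0$ gives $\int\varphi_tv_t\Delta y_t\le0$. Therefore

$$\int_Zv_t^2\le\int\varphi_tv_t(u+tw)\to\int G(P)vu .$$

As the support of $G$ shrinks to $P(Z)$, the right side tends to $\int_Zvu=0$. $\square$

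We can now prove the main result.

**Theorem 5.3 (the second-order Mosco epiderivative).** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded domain. Let $y\in M$ and $v\in N_M(y)$ satisfy $\Delta y,v\in L^\infty(\Omega)$. Equivalently, let $y=S(u)$ and $v=u+\Delta y$ for some $u\in L^\infty(\Omega)$. Then $I_M$ is twice Mosco epidifferentiable at $y$ relative to $v$, and*

$$(I_M'')_{y,v}(d)=\int_\Omega\lambda|\nabla d|^2\,dx+I_{\mathcal K}(d),$$

*where $\lambda$ is the multiplier of Proposition 4.4.*

*Proof.* The lower estimate is obtained as in [13]. If $y+td\in M$, then

$$F_t(d)=\tfrac12\mathcal E(d)+R_t(d),\qquad R_t(d):=\frac1{2t^2}\int\lambda\big(1-|\nabla(y+td)|^2\big)\ge0 .$$

The form $\mathcal E$ is weakly lower semicontinuous, and weak limits of sequences with bounded $F_{t_k}(d_k)$ lie in $\mathcal K$. This proves the lower estimate.

For the upper estimate, first let $d$ be tame with $\langle v,d\rangle=0$. Test $v_t\in N_M(y_t)$ with the function $y+td-t^2\psi_t$ from Lemma 5.1. Since $v_t=v+t(w+\Delta d_t)$, we obtain

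$$F_t(d_t)+\int\nabla d_t\cdot\nabla(d_t-d)-\langle w,d_t-d\rangle\le\int v_t\psi_t .$$

The $v_t$ are uniformly bounded and the $\psi_t$ are dominated. So by Lemma 5.2, the integral over $\Omega\setminus\mathcal T$ tends to zero. By Lemma 5.1 and (16), the upper limit of the integral over $\mathcal T$ is at most $\frac12\mathcal E(d)+C\varepsilon$. As $\varepsilon$ is arbitrary,

$$\limsup_{t\to0^+}\Big[F_t(d_t)+\int\nabla d_t\cdot\nabla(d_t-d)-\langle w,d_t-d\rangle\Big]\le\tfrac12\mathcal E(d).\tag{19}$$

By Proposition 4.7 and the boundedness of $d_t$, (19) holds for all $d\in\mathcal K$.

Fix $d\in\mathcal K$ and put $w_d:=-\operatorname{div}((1+\lambda)\nabla d)$. The bracket in (19), minus $\frac12\mathcal E(d)$, equals

$$R_t(d_t)+\tfrac12\mathcal E(d_t-d)+\|d_t-d\|^2-\langle w-w_d,d_t-d\rangle .$$

Young's inequality gives

$$\limsup_{t\to0^+}\big[R_t(d_t)+\tfrac12\|d_t-d\|^2\big]\le\tfrac12\|w-w_d\|^2_{H^{-1}} .$$

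Since $L^\infty(\Omega)$ is dense in $H^{-1}(\Omega)$, a diagonal argument yields $\hat d_t\to d$ with $y+t\hat d_t\in M$ and $R_t(\hat d_t)\to0$. Then $2F_t(\hat d_t)\to\mathcal E(d)$, as required. $\square$

**Corollary 5.4 (Hadamard directional differentiability of $S$).** *The map $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Hadamard directionally differentiable at every $u\in L^\infty(\Omega)$. For $w\in H^{-1}(\Omega)$, the derivative $d=S'(u)(w)$ is the unique solution of*

$$d\in\mathcal K,\qquad\int_\Omega(1+\lambda)\nabla d\cdot\nabla(z-d)\ge\langle w,z-d\rangle\quad\forall z\in\mathcal K.\tag{20}$$

*Proof.* The difference quotient $(S(u+tw)-y)/t$ minimizes $\frac12\|\cdot\|^2-\langle w,\cdot\rangle+F_t$. Mosco convergence of closed convex functions on a Hilbert space implies strong convergence of their proximal points [1, Theorem 3.26]. This gives the directional derivative and (20). The Hadamard property follows because $S$ is Lipschitz. $\square$

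## 6. Optimality conditions

With (20) available, strong stationarity follows by the standard argument [15, 16]; see also [5, 13].

**Theorem 6.1 (strong stationarity).** *Let $J:L^2(\Omega)\times H_0^1(\Omega)\to\mathbb R$ be Fréchet differentiable, and let $(\bar u,\bar y)$ be a local minimizer of* (2) *with $\bar u\in L^\infty(\Omega)$. Let $\lambda\in L^\infty(\Omega)$ and $\mathcal K$ be the associated multiplier and critical cone. Then there are $p\in\mathcal K$ and $r\in\mathcal K^-$ such that*

$$\begin{aligned}0&=\nabla_uJ(\bar u,\bar y)+p,\\0&=\nabla_yJ(\bar u,\bar y)+r+\operatorname{div}((1+\lambda)\nabla p),\\0&=\bar u+\operatorname{div}((1+\lambda)\nabla\bar y).\end{aligned}\tag{21}$$

*Proof.* Put $p:=-\nabla_uJ(\bar u,\bar y)$. Optimality gives

$$\langle w,p\rangle\le\langle\nabla_yJ(\bar u,\bar y),S'(\bar u)(w)\rangle\quad\forall w\in L^2(\Omega).$$

The right side is at most $C\|w\|_{H^{-1}}$. Hence $p\in H_0^1(\Omega)$, and the inequality extends to all $w\in H^{-1}(\Omega)$. For $w\in\mathcal K^-$, (20) gives $S'(\bar u)(w)=0$, so $p\in\mathcal K$. For $w=-\operatorname{div}((1+\lambda)\nabla d)$ with $d\in\mathcal K$, it gives $S'(\bar u)(w)=d$. So the element $r$ defined by (21) lies in $\mathcal K^-$. $\square$

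For the usual objectives, boundedness of the control need not be assumed.

**Proposition 6.2 (tracking functionals).** *Let $J(u,y)=\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2$, with $\alpha>0$ and $y_d\in L^2(\Omega)\cap L^q(\Omega)$ for some $q>n/2$. Then every local minimizer of* (2) *has $\bar u\in L^\infty(\Omega)$ and satisfies* (21).

*Proof.* We use Stampacchia's truncation argument. Let $w\in L^2(\Omega)$, $y_t=S(\bar u+tw)$, and $d_t=(y_t-\bar y)/t$. Let $T_k$ denote truncation to $[-k,k]$. Both $\bar y+tT_kd_t$ and $y_t-tT_kd_t$ lie in $M$. Using them as test functions gives $\|T_kd_t\|^2\le k\|w\|_{L^1}$.

Let $q'$ be the conjugate exponent of $q$. Since $q>n/2$, there is $s>2q'$ with $H_0^1(\Omega)\hookrightarrow L^s(\Omega)$. Then $|\{|d_t|\ge k\}|\le C(\|w\|_{L^1}/k)^{s/2}$, and hence $\|d_t\|_{L^{q'}}\le C\|w\|_{L^1}$. Optimality now yields

$$-\alpha(\bar u,w)_{L^2}\le C\|\bar y-y_d\|_{L^q}\|w\|_{L^1}\quad\forall w\in L^2(\Omega).$$

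So $\bar u$ is bounded, and Theorem 6.1 applies. $\square$

*Remark 6.3.* The inclusion $p\in\mathcal K$ implies the sign conditions in [13]: $\nabla\bar y\cdot\nabla p\le0$ a.e. on $\mathcal A$, with equality where $\lambda>0$. We do not claim that these conditions characterize $\mathcal K$. In the plane, for instance, a single ray is a null set, but the trace of a tangent direction must still be nonincreasing along it.

## 7. An example with an unbounded load

We alternate between two regimes along a sequence of scales, as in Shapiro's nondifferentiable projection [18]. The geometry is a zigzag of rays that acts as a stiff connection to a set of zero capacity. It was suggested by Zhikov's examples for weighted Sobolev spaces [19].

**Theorem 7.1 (sharpness).** *Let $n\ge3$. There are $u\in\bigcap_{p<\infty}L^p(\Omega)$ and $w\in C_c^\infty(\Omega)$ with the following properties. For $y=S(u)$, the normal $v=u+\Delta y$ equals $-\operatorname{div}(\lambda\nabla y)$, where $0\le\lambda\le1$ and $\lambda(1-|\nabla y|)=0$. The quotient $d_t=(S(u+tw)-y)/t$ has no weak limit in $H_0^1(\Omega)$ as $t\to0^+$. In particular, $I_M$ is not twice Mosco epidifferentiable at $y$ relative to $v$.*

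*Proof.* All functions constructed below have support in one compact set. After a translation and a dilation, we may assume that $\Omega$ contains it.

*A family of feasible states.* Write $x=(x_1,x',x'')\in\mathbb R\times\mathbb R^2\times\mathbb R^{n-3}$ and introduce parabolic coordinates

$$\rho=|(x_1-30,x')|,\quad\mu=\rho+x_1-30,\quad\nu=\rho-x_1+30,\quad\alpha=-\log\mu,\quad\beta=\log\nu .$$

With the unit vector $\omega:=-\nabla\rho$, we have

$$\mu\nu=|x'|^2,\qquad\nabla\mu=e_1-\omega,\qquad|\nabla\mu|^2=2\mu/\rho,\qquad\nabla\mu\cdot\nabla\nu=0.$$

Choose $a\in C_c^\infty(\mathbb R)$ with $a(x_1)=x_1$ on $[0,27]$, $0\le a'\le1$ on $[0,28]$, and $|a'|\le\frac12$ on $[28,\infty)$. Choose $\chi\in C_c^\infty((0,29);[0,1])$ nondecreasing on $[0,1]$, equal to one on $[1,28]$, and with $|\chi'|\le2$.

Call a Lipschitz function $f$ on $[0,\infty)$ *admissible* if $f(0)=0$, $0\le f'\le1$, and $f'=0$ beyond $e^{-25}$. For such $f$, put $Y_f:=a(x_1)-\chi(x_1)f(\mu)$ for $x_1\ge0$, and extend it oddly in $x_1$. For $x_1\geq0$,

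$$\nabla Y_f=z-\vartheta e_1,\qquad z=(1-\chi f')e_1+\chi f'\omega,\qquad\vartheta=1-a'+\chi'f .$$

Here $|z|\le1$ and $0\le\vartheta\le\frac74\le2z_1$. Hence $|\nabla Y_f|\le1$. Also, $\chi f'(\mu)=0$ for $|x'|\ge1$.

Choose a smooth $\Theta(x',x'')\in[0,\pi/2]$ that vanishes for $|x'|,|x''|\le1$, is independent of $x'$ for $|x'|\le1$, and equals $\pi/2$ outside a compact set. We also require $|\nabla\Theta|\le(1+\max|a|)^{-1}$. Then $\nabla Y_f\cdot\nabla\Theta=0$, so $y_f:=Y_f\cos\Theta$ belongs to $M$.

*The data.* For $j\ge25$ let $I_j:=[j+j^{-2},j+1]$. Fix $f$ by $f'(\mu)=\phi(\alpha)$. Here $\phi$ is smooth with values in $[0,1]$, vanishes for $\alpha\le25$, and satisfies $|\phi'|\le2j^2$ on $[j,j+1]$. On $I_j$ it equals $0$ for odd $j$ and $1$ for even $j$. Let $y:=y_f$. Away from $\{x'=0\}$ we have $|D^2y|\le C(1+\log^2|x'|)$. That set has codimension two, so $y\in W^{2,p}(\Omega)$ for all $p<\infty$.

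Put $\eta:=\beta-\operatorname{dist}(\alpha,2\mathbb Z+1)$ and

$$W:=\{\alpha\ge25,\ 2\le\eta\le3,\ |x''|\le1\}.$$

On $W$ we have $2<x_1<27$ and $y=x_1-f(\mu)$. We use $\alpha$, $\eta$, the polar angle of $x'$, and $x''$ as coordinates on $W$. In these coordinates, the density of Lebesgue measure is comparable to $e^{-\alpha}$.

For $\alpha\in I_j$, consider the coordinate curves on which only $\alpha$ varies. They keep $\mu\nu$ fixed if $j$ is odd, where $\nabla y=e_1$. They keep $\nu/\mu$ fixed if $j$ is even, where $\nabla y=\omega$. In both cases they are segments parallel to the unit vector $\nabla y$, traversed with speed comparable to one.

Consequently, there are smooth cutoffs $0\le\lambda_j\le1$, supported in $W\cap\{\alpha\in I_j\}$, that satisfy $|\operatorname{div}(\lambda_j\nabla y)|\le Cj^2$ and equal one for

$$\alpha\in I_j':=[j+2j^{-2},\,j+1-j^{-2}],\qquad|\eta-\tfrac52|\le\tfrac14,\qquad|x''|\le\tfrac12 .$$

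Let $L(j)$ be the least power of $4$ that is at least $j$. Put

$$\lambda:=\sum_{j\ge25}e^{j-L(j)}\lambda_j,$$

extended evenly in $x_1$. Then $0\le\lambda\le1$, $v:=-\operatorname{div}(\lambda\nabla y)\in N_M(y)$, and $u:=-\Delta y+v$ satisfies $|u|\le C(1+\log^2|x'|)$.

Let $d^*$ be the odd extension of $\chi(x_1)\cos\Theta$, and put $w:=-\Delta d^*$. Then $d_t$ minimizes $\frac12\|\cdot-d^*\|^2+F_t$. Below, $L\to\infty$ through the powers of $4$.

*The scales $t=e^{-3L}$.* Choose $\kappa(\mu)$ so that, as a function of $\alpha$, it decreases from $1$ to $0$ within $[L+1,2L]$. Let it vary only on the intervals $I_j$ with $j$ even, with slope of modulus at most $C/L$. Let $d^L$ be the odd extension of $\kappa(\mu)\chi(x_1)\cos\Theta$.

For large $L$, the function $f-t\kappa$ is admissible, so $y+td^L=y_{f-t\kappa}\in M$. Since $|\nabla\alpha|^2=2/(\rho\mu)$, we have $\|d^L-d^*\|^2\le C/L$. Each term of $\lambda$ with $L<j\le2L$ has integral at most $Ce^{-4L}$. Hence

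$$F_t(d^L)=-\frac1t\int\lambda\nabla y\cdot\nabla d^L\le Ce^{-L}.$$

By minimality, $d_t\to d^*$ along these scales.

*The scales $t=4e^{-L}$.* Suppose that $d_t$ has a weak limit as $t\to0^+$. By the previous step, the limit is $d^*$. Testing the variational inequality for $S(u+tw)$ with $y$ gives

$$F_t(d_t)+\|d_t-d^*\|^2\le\int\nabla(d^*-d_t)\cdot\nabla d^*\to0.\tag{22}$$

Let $\bar x$ be the mirror image of $x$ in $\{x_1=0\}$. On $W$, let $\tilde d$ be the truncation of $\frac12(d_t(x)-d_t(\bar x))$ to $[0,1]$. Let $m(\alpha)$ be its mean over $|\eta-\frac52|\le\frac14$, the polar angle, and $|x''|\le\frac12$.

Since $d^*=1$ on $W$, (22) and the trace theorem give $m(25)\to1$. On the other hand, $y+td_t$ is 1-Lipschitz and $y(x)-y(\bar x)=2x_1-2f(\mu)$ on $W$. So $\tilde d\le\mu/t$, and therefore $m(L)\le\frac14$.

We now estimate the variation of $m$ on $[25,L]$. On the intervals $I_j'$ with $j\le L$, we use that $\lambda\ge e^{j-L}$ on the averaging region and that $\nabla y\cdot\nabla d_t\le0$ where $\lambda>0$. The total variation over these intervals is at most

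$$Ce^L\int\lambda|\nabla y\cdot\nabla d_t|=Ce^L\,tF_t(d_t)\to0 .$$

The remaining intervals have total length at most $3\sum_{j\ge25}j^{-2}\le\frac18$. On them, $m'$ is the mean of $\partial_\alpha\tilde d\pm\partial_\beta\tilde d$, with partial derivatives taken in the coordinates $(\alpha,\beta)$. Since $0\le\tilde d\le1$, the mean of $\partial_\beta\tilde d$ has modulus at most $2$. Since $|\partial x/\partial\alpha|^2=\rho\mu/2$, the mean of $\partial_\alpha\tilde d$ has $L^2(d\alpha)$-norm at most $C\|d_t-d^*\|$, which tends to zero.

Altogether, $m(25)\le m(L)+\frac14+o(1)\le\frac12+o(1)$. This contradicts $m(25)\to1$, so $d_t$ has no weak limit. As in the proof of Corollary 5.4, the functions $F_t$ therefore cannot Mosco converge. $\square$

*Remark 7.2.* The step that fails in the proof of [13, Theorem 6.7] is the upper estimate. There, a direction is selected whose pairing with $v$ is small compared with one step size $t_m$. It is then used at later step sizes $t_n$, chosen small enough for feasibility, and the pairing need not be $o(t_n)$.

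## Appendix. Proof of Lemma 2.1

We combine the translation argument of [3] with the resolvent argument of [4]. Let $y=S(u)$ and $\varepsilon>0$. Let $z$ minimize $\|z\|^2+\varepsilon^{-1}\|z-y\|_{L^2}^2$ over $\{z\in H_0^1(\Omega)\mid|z|\le\delta\}$. Then $z$ solves the bilateral obstacle problem with load $f:=(y-z)/\varepsilon$.

We first show that $z\in M$. For $h\in\mathbb R^n$, put $z_h:=z(\cdot+h)$, $y_h:=y(\cdot+h)$, and $\varphi:=(z-z_h-|h|)_+$. Both $z-\varphi$ and $z+\varphi(\cdot-h)$ are admissible. Testing with them gives

$$\varepsilon\int|\nabla\varphi|^2+\int(z-z_h-y+y_h)\varphi\le0 .$$

Since $y-y_h\le|h|$, it follows that $\varphi=0$. Hence $z\in M$.

Next let $k:=\|u\|_{L^\infty}$ and $\varphi:=(f-k)_+$. Test (1) with $y-\varepsilon\varphi=\min(y,z+\varepsilon k)\in M$, and test the obstacle problem with $z+\varepsilon\varphi=\max(z,y-\varepsilon k)$. This gives

$$\varepsilon\int|\nabla\varphi|^2\le\int(u-f)\varphi\le-\int\varphi^2 .$$

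So $f\le k$, and by symmetry $|f|\le k$.

The function $\delta$ is smooth in $\overline\Omega$ near $\partial\Omega$ and semiconcave away from $\partial\Omega$. Thus $\Delta\delta\le C_\Omega$ in the sense of distributions on $\Omega$. The Lewy–Stampacchia inequalities for the obstacles $\pm\delta$ (see [17, Chapter 5]) then give

$$\min(f,-C_\Omega)\le-\Delta z\le\max(f,C_\Omega).$$

Since $|z-y|\le\varepsilon k$, letting $\varepsilon\to0$ proves the lemma. $\square$
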